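\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\MST}{\operatorname{MST}}
\newcommand{\dhat}{\widehat{d}}

\title{Approximating Minimum Spanning Trees in Corrupted Metrics\\ by Sorting on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimum spanning tree problem in an $n$-point metric in which each
distance, independently with probability $p$, is overwritten by an adversary. Anand,
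Gupta, Jayaram, Lee, and Vakilian recently showed that for $p<1/4$ the observed
distances suffice for an $O(\log n)$-approximation in expectation. This proved a
conjecture of Bateni, Dharangutte, Jayaram, and Wang.

We give a shorter proof. Our algorithm lays the points out on the shortest segment that
passes a majority test against the observed distances, and joins them from left to
right. Its analysis takes one union bound, one pigeonhole argument, and a sum of
interval lengths. The proof also gives more:
\begin{enumerate}
\item It works for every $p<1/2$, which is the largest possible range.
\item The $O(\log n)$ bound holds with high probability, where the previous bound was
$O(\log^2 n)$.
\item With one parameter changed, it handles decrease-only corruptions for every $p<1$.
\end{enumerate}
\end{abstract}

\section{Introduction.}

We want to find a cheap spanning tree of a metric space $(X,d)$ on $n$ points, given
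only an unreliable table $\dhat$ of its distances. Each pair of points is corrupted
independently with probability $p$. An adversary who knows the metric and the corrupted
pairs fills in their entries, and all other entries are correct. In the \emph{general}
model the adversary may write any values, and in the \emph{decrease-only} model it may
not exceed the true ones. The tree is paid for in the true metric.

The problem comes from the work of Bateni, Dharangutte, Jayaram, and Wang~\cite{BDJW24}
on cheap but inaccurate distance oracles. They proved that a factor of $\Omega(\log n)$
must be lost, and conjectured a matching upper bound. Anand, Gupta, Jayaram, Lee, and
Vakilian~\cite[Theorem~1.4]{AGJLV26} proved the conjecture for $p<1/4$. They also
showed that for $p\ge 1/2$ every algorithm loses a factor of
$\Omega(n)$~\cite[Theorem~1.5]{AGJLV26}.

Their proof, the only earlier one we know of, has two charging schemes. The first repairs
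the optimal tree so that it avoids all corrupted pairs, at a constant-factor loss in
expectation. The second bounds the true cost of the output by routing each unreliable edge
through a vertex that has reliable distances to both endpoints. It is this second step
that requires $p<1/4$.

\subsection{Our Results.}

We give a proof that needs no repair step, and in which the second scheme becomes a
count of overlapping intervals.

\medskip\noindent\textbf{General corruptions.}
The following statement contains the main theorem of~\cite{AGJLV26}.

\begin{theorem}[General corruption]\label{thm:general}
For each $0\le p<1/2$ there is a deterministic algorithm that, given only $\dhat$ in the
general model, returns a spanning tree of true cost $O_p(\log n)$ times the minimum. The
bound holds in expectation, and also with probability $1-n^{-\Omega(\log n)}$.
\end{theorem}

By the two lower bounds above, neither the order of the approximation factor nor the
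range of $p$ can be improved.\footnote{The logarithmic lower bound of~\cite{BDJW24} is
stated for $p=1/3$. It is noted in~\cite{AGJLV26} that it extends to all constant
$p\in(0,1)$ and to the decrease-only model.}

\medskip\noindent\textbf{Decrease-only.}
The same proof recovers \cite[Theorem~1.2]{AGJLV26}, again with high probability.

\begin{theorem}[Decrease-only corruption]\label{thm:decrease}
In the decrease-only model, the conclusion of Theorem~\ref{thm:general} holds for each
$0\le p<1$.
\end{theorem}

Table~\ref{tab:results} compares the guarantees. Like the two results they replace, these
theorems are information-theoretic: our algorithm takes $n^{O(n)}$ time. We do not treat
the increase-only and quasi-polynomial-time algorithms of~\cite{AGJLV26}.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Model} & \textbf{Source} & \textbf{Range} & \textbf{In expectation} &
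\textbf{With high probability}\\
\midrule
General & \cite{AGJLV26} & $p<1/4$ & $O_p(\log n)$ & $O_p(\log^2 n)$\\
General & Thm.~\ref{thm:general} & $p<1/2$ & $O_p(\log n)$ & $O_p(\log n)$\\
Decrease-only & \cite{AGJLV26} & $p<1$ & $O_p(\log n)$ & $O_p(\log^2 n)$\\
Decrease-only & Thm.~\ref{thm:decrease} & $p<1$ & $O_p(\log n)$ & $O_p(\log n)$\\
\bottomrule
\end{tabular}
\caption{Approximation factors obtained from the observed distances alone.}
\label{tab:results}
\end{table}

\noindent\textbf{Paper Outline.}
Section~\ref{sec:overview} explains the two changes that shorten the proof and fixes
notation. Section~\ref{sec:main} proves both theorems, using no outside result except
Hoeffding's inequality. Appendix~\ref{app:compute} carries out the algorithm's
minimization by a finite search.

\subsection{Related Work.}

Our closest source is~\cite{AGJLV26}, and we keep its plan: minimize over objects whose
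distances dominate most observed distances on all sets of logarithmic size, and output a
path. The pairs that are both dominated and uncorrupted play the same role here as there.
The idea that only $O(\log n)$ edges can be charged to any one location is also theirs.
Our Lemma~\ref{lem:hub} is a relative of their Core-Outlier lemma, which treats a single
distance scale in the decrease-only model.

Majority votes over $\Theta(\log n)$ points appear, as medians, in the clustering
algorithms of~\cite{BDJW24}. See~\cite{FJV26} for more recent work on clustering with the
help of some exact queries. Walking twice around a minimum spanning tree is a classical
device for traveling salesman tours~\cite{RSL77} and for non-contracting embeddings into
the line~\cite{Mat90}. Minimizing the width of a layout under pairwise separation
constraints is known as channel assignment~\cite{McD03}, and the left-shifting argument
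in Appendix~\ref{app:compute} is standard in that area.

\section{Technical Overview.}\label{sec:overview}

\subsection{Layouts in Place of Trees.}

The algorithm of~\cite{AGJLV26} optimizes over spanning trees whose edges carry their
observed lengths. The optimal tree may contain corrupted edges, so it has to be repaired
before it can serve as a candidate. We optimize over maps $x\colon X\to\R$, in which the
algorithm chooses the gaps itself. Unrolling the optimal tree onto the line then gives a
candidate at once, whatever the adversary wrote on its edges. The repair step was also
the source of the extra logarithm in the earlier high-probability bound.

\subsection{One Hub for Each Location.}

Instead of finding a detour for each edge, we find one \emph{hub} $z\in X$ for each
location $t\in\R$. All but $O(\log n)$ points $v$ are within true distance $4|x(v)-t|$ of
this hub. Each reaches it in two reliable steps. This needs only a positive density of
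reliable pairs, which is why every $p<1/2$ is allowed.

Now suppose an output edge is much longer in the true metric than on the line. Then one
of its endpoints must be an exception for every $t$ in an interval whose length is
proportional to the true length of the edge. These intervals cover each location only
$O(\log n)$ times, and adding up their lengths finishes the proof.

\subsection{Preliminaries.}

Throughout, $n\ge 2$, distinct points may be at distance zero, and $\dhat$ is symmetric
and real-valued. We write $c(T)$ for the true cost of a tree $T$, $\MST(X)$ for the least
true cost of a spanning tree, and $\Delta$ for the true diameter. The triangle inequality
gives $\Delta\le\MST(X)$.

To treat the two models together, set $\theta=1/2$ in the general model and $\theta=1$ in
the decrease-only model. Assume $0\le p<\theta$, and let
\[
  \delta=\frac{\theta-p}{2},\qquad
  k=\left\lceil \frac{2\ln n}{\delta^{2}}\right\rceil,\qquad
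  q=\left\lceil \frac1\delta\right\rceil,\qquad
  m=(q+2)k=O\!\left(\frac{\log n}{(\theta-p)^3}\right).
\]
A \emph{block} is a set of pairs $A\times B$, where $A,B\subseteq X$ are disjoint and
$|A|=|B|=k$. Hoeffding's inequality~\cite{Hoe63} says that a $\mathrm{Bin}(N,p)$ random
variable exceeds $(p+\delta)N$ with probability at most $e^{-2\delta^2N}$.

\section{Finding Spanning Trees in Both Models.}\label{sec:main}

\subsection{Feasible Layouts and the Algorithm.}

\begin{definition}[Feasible layout]
A \emph{layout} is a map $x\colon X\to\R$, and its \emph{width} is $\max x-\min x$. It
\emph{dominates} a pair $(u,v)$ if $\dhat(u,v)\le|x(u)-x(v)|$. It is \emph{feasible} if it
dominates at least $\theta k^2$ pairs in every block.
\end{definition}

Feasibility depends only on the observed distances. Spacing the points far enough apart
always gives a feasible layout, and Appendix~\ref{app:compute} shows how to find a
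narrowest one. Let $P(x)$ be the path that visits $X$ in nondecreasing order of $x$,
breaking ties by a fixed rule. Here is the algorithm.
\begin{quote}
\emph{Find a feasible layout $x$ of minimum width, and return $P(x)$.}
\end{quote}

\subsection{The Analysis.}

Theorems~\ref{thm:general} and~\ref{thm:decrease} are the cases $\theta=1/2$ and
$\theta=1$ of the following statement.

\begin{theorem}[Layout Theorem]\label{thm:layout}
The path $P$ returned by the algorithm has $c(P)\le(18m+8)\MST(X)$ with probability at
least $1-n^{-2k}$. Moreover, $\EE[c(P)]\le(18m+9)\MST(X)$.
\end{theorem}

Let $\calE$ be the event that no block has more than $(\theta-\delta)k^2$ corrupted
pairs. We first show that $\calE$ is likely; the three lemmas after that are deterministic.

\begin{lemma}\label{lem:event}
The event $\calE$ fails with probability at most $n^{-2k}$.
\end{lemma}

\begin{proof}
The number of corrupted pairs in a block is $\mathrm{Bin}(k^2,p)$. It exceeds
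$(\theta-\delta)k^2=(p+\delta)k^2$ with probability at most
$e^{-2\delta^2k^2}\le n^{-4k}$. There are at most $n^{2k}$ blocks.
\end{proof}

\begin{lemma}\label{lem:narrow}
If $\calE$ holds, some feasible layout has width at most $2\MST(X)$.
\end{lemma}

\begin{proof}
Walk around a true minimum spanning tree, using each edge twice. Let $x(v)$ be the true
distance walked when $v$ is first reached. The width is at most $2\MST(X)$, and the
triangle inequality gives $d(u,v)\le|x(u)-x(v)|$ for all $u,v$. So $x$ dominates every
pair with $\dhat(u,v)\le d(u,v)$. In the decrease-only model this is every pair. In the
general model it includes the uncorrupted pairs, which by $\calE$ make up more than half
of each block.
\end{proof}

It remains to show that \emph{every} narrow feasible layout gives a cheap path.

\begin{lemma}[Hub Lemma]\label{lem:hub}
Suppose $\calE$ holds and $x$ is feasible. For every $t\in\R$ there is a point $z\in X$
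such that $d(z,v)\le 4\,|x(v)-t|$ for all but at most $m$ points $v\in X$.
\end{lemma}

\begin{proof}
We may assume $n>m$. Write $r(v)=|x(v)-t|$. Call a pair \emph{good} if it is dominated
and uncorrupted. Each block has at least $\theta k^2-(\theta-\delta)k^2=\delta k^2$ good
pairs, and each good pair satisfies
\begin{equation}\label{eq:good}
  d(u,v)=\dhat(u,v)\le|x(u)-x(v)|\le r(u)+r(v).
\end{equation}

Sort the points by nondecreasing $r$. Let $A$ be the first $k$ points and $W$ the next
$qk$. Since $A\times W$ splits into $q$ blocks, it has at least $q\delta k^2\ge k^2$ good
pairs. Hence some $z\in A$ has a set $B\subseteq W$ of $k$ good partners.

Fewer than $k$ points outside $A\cup W$ have no good partner in $B$, because every block
contains a good pair. Discard these points together with $A\cup W$, at most $m$ points in
all. Each remaining point $v$ has a good partner $w\in B$, and $r(z)\le r(w)\le r(v)$.
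Applying~\eqref{eq:good} twice,
\[
  d(z,v)\le d(z,w)+d(w,v)\le r(z)+2r(w)+r(v)\le 4r(v).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cost}
Suppose $\calE$ holds and $x$ is a feasible layout of width $L$. Then
\[
  c(P(x))\le(8m+4)L+2m\Delta .
\]
\end{lemma}

\begin{proof}
Call an edge $e=(u,v)$ of $P(x)$ \emph{long} if $d(e)>4|x(u)-x(v)|$. The gaps
$|x(u)-x(v)|$ along the path sum to $L$, so the edges that are not long cost at most $4L$
in total. For a long edge $e=(u,v)$, let $I_e$ be the open interval of length $d(e)/4$
centered at $(x(u)+x(v))/2$.

We claim that each $t\in\R$ lies in at most $2m$ of these intervals. Take the hub $z$ for
$t$ from Lemma~\ref{lem:hub}. If $t\in I_e$, then
\[
  |x(u)-t|+|x(v)-t|=\max\bigl\{|x(u)-x(v)|,\ |x(u)+x(v)-2t|\bigr\}
  <\frac{d(u,v)}{4}\le\frac{d(z,u)+d(z,v)}{4}.
\]
So $u$ or $v$ is among the at most $m$ exceptions in Lemma~\ref{lem:hub}. A point lies on
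at most two edges of the path, and the claim follows.

Each $I_e$ has its center in $[\min x,\max x]$ and has length at most $\Delta/4$. Thus
they all lie in one interval of length $L+\Delta/4$, which they cover at most $2m$ times.
Therefore
\[
  \sum_{e\text{ long}}d(e)=4\sum_{e\text{ long}}|I_e|
  \le 4\cdot 2m\,(L+\Delta/4)=8mL+2m\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layout}]
If $\calE$ holds, the chosen layout has width $L\le2\MST(X)$ by Lemma~\ref{lem:narrow}.
Since $\Delta\le\MST(X)$, Lemma~\ref{lem:cost} gives $c(P)\le(18m+8)\MST(X)$. By
Lemma~\ref{lem:event}, $\calE$ fails with probability at most $n^{-2k}$. In that case
$c(P)\le n\Delta$, which adds at most $n^{1-2k}\Delta\le\MST(X)$ to the expectation.
\end{proof}

\appendix
\section{Computing a Narrowest Feasible Layout.}\label{app:compute}

Call a layout $y$ a \emph{candidate} if, for some ordering $v_1,\dots,v_n$ of $X$, we have
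$y(v_1)=0$ and each later $y(v_j)$ equals either $y(v_{j-1})$ or $y(v_i)+\dhat(v_i,v_j)$
for some $i<j$. There are at most $(n!)^2$ candidates, and each can be tested against the
at most $3^n$ blocks. So a narrowest feasible candidate can be found with $n^{O(n)}$
arithmetic operations.

No feasible layout is narrower. Given a feasible $x$, translate it and order the points
so that $0=x(v_1)\le\dots\le x(v_n)$. Set $y(v_1)=0$ and, for $j\ge2$,
\[
  y(v_j)=\max\Bigl(\{y(v_{j-1})\}\cup
  \bigl\{y(v_i)+\dhat(v_i,v_j): i<j,\ x\text{ dominates }(v_i,v_j)\bigr\}\Bigr).
\]
This candidate dominates every pair that $x$ dominates, so it is feasible. Induction on
$j$ gives $0\le y(v_j)\le x(v_j)$, so it is no wider than $x$.

\section{AI Disclosure.}

The argument and the text of this paper were produced by an AI system.

\end{document}
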